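\documentclass[12pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath,mathtools}
\usepackage{enumitem}
\setlist[enumerate,1]{label=(\arabic*)}
\usepackage{hyperref}

\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\einf}{ess\,inf}
\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fm}{\mathfrak{m}}

\title{Borell--Brascamp--Lieb inequality with several output functions on locally compact groups and measure spaces}
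\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Satomi recently extended the Borell--Brascamp--Lieb inequality on $\R^d$ by giving each input function an output function of its own.
We show that this form of the inequality holds on every second countable locally compact group of noncompact Lie dimension $n\geq1$, unimodular or not.

Let $\Delta$ be the modular function, $M_p^\lambda$ the weighted power mean, and $Q_n(p)=p/(1-np)$.
For nonnegative functions $f_i,g_i$, integrable for left Haar measure and with $\|f_i\|_1>0$, and for $-\infty\leq p\leq1/n$, we prove
\[
\einf_{f_1(x_1)\cdots f_m(x_m)>0}
M_p^\lambda\left(\Delta(x_{i+1}\cdots x_m)\frac{g_i(x_1\cdots x_m)}{f_i(x_i)}\right)_{i=1}^m
\leq M_{Q_n(p)}^\lambda\left(\lambda_i^n\frac{\|g_i\|_1}{\|f_i\|_1}\right)_{i=1}^m .
\]
The bound is optimal for all prescribed positive values of the ratios $\|g_i\|_1/\|f_i\|_1$.

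The proof rests on a general principle: in any $\sigma$-finite measure space, a Brunn--Minkowski inequality with constant coefficients and exponent $1/k\leq1$ is equivalent to the inequality with several outputs at the top power $p=1/k$.
As applications, the classical Brunn--Minkowski inequality holds on the above groups for left Haar measure alone whenever the right factor is symmetric, and every contractible homogeneous Riemannian manifold satisfies the Euclidean isoperimetric inequality.
\end{abstract}

\section{Introduction}

The Borell--Brascamp--Lieb inequality \cite{Bor75,BL76} bounds from below the integral of one output function that dominates a power mean of several input functions.
Satomi \cite{Sat26} found that each input may be compared with a different output.
We ask what this freedom means geometrically.
Does it carry more information than the Brunn--Minkowski inequality, and is there a geometry that calls for different outputs?
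We begin with notation.

\begin{definition}
A \emph{weight} is a tuple $\lambda=(\lambda_1,\dots,\lambda_m)$ of positive numbers with sum $1$; throughout, $m\geq2$.
For $a\in\R_{\geq0}^m$ and a real number $k>0$, put
\[
M_p^\lambda(a)\coloneqq\Bigl(\sum_{i=1}^m\lambda_ia_i^p\Bigr)^{1/p},\qquad
Q_k(p)\coloneqq\frac{p}{1-kp}.
\]
The first is extended by continuity to $-\infty\leq p\leq\infty$ and to vectors with zero entries.
The second is defined for $-\infty\leq p\leq1/k$, with $Q_k(-\infty)=-1/k$ and $Q_k(1/k)=\infty$.

An \emph{admissible family} on a measure space consists of integrable functions $f_1,\dots,f_m$ and $g_1,\dots,g_m$ with values in $\R_{\geq0}$ such that $\|f_i\|_1>0$ for all $i$.
For such a family, put
\[
S(f_i)\coloneqq\{f_i>0\},\qquad S\coloneqq S(f_1)\times\dots\times S(f_m),\qquad r_i\coloneqq\frac{\|g_i\|_1}{\|f_i\|_1}.
\]
\end{definition}

After a dilation of each input, Satomi's theorem involves only the group law of $\R^d$.

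\begin{fact}[Satomi {\cite[Theorem 1.3 and Corollary 7.1]{Sat26}}]
\label{fact:Satomi}
For every admissible family on $\R^d$, every weight $\lambda$, and $-\infty\leq p\leq1/d$,
\[
\einf_{x\in S}M_p^\lambda\left(\frac{g_i(x_1+\dots+x_m)}{f_i(x_i)}\right)_{i=1}^m
\leq M_{Q_d(p)}^\lambda(\lambda_1^dr_1,\dots,\lambda_m^dr_m).
\]
\end{fact}

In the low-power range $p\leq1/(d+1)$, Satomi reduces this to the classical inequality.
That reduction breaks down in the high-power range $1/(d+1)<p\leq1/d$ \cite[Remark 3.1]{Sat26}, and his proof there uses the product structure of $\R^d$.

Now let $G$ be a locally compact group with left Haar measure $\mu$.
Its modular function is defined by $\mu(Ey)=\Delta(y)\mu(E)$, and $\nu\coloneqq\Delta^{-1}\mu$ is a right Haar measure.
The role of $d$ is played by the following number.

\begin{definition}[Noncompact Lie dimension \cite{JTZ23}]
\label{def:ndim}
By the Gleason--Yamabe theorem, $G$ has an open subgroup $G'$ with a compact normal subgroup $W$ such that $L=G'/W$ is a connected Lie group.
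We write $n(G)$ for the codimension in $L$ of a maximal compact subgroup.
It does not depend on $G'$ and $W$ \cite[Proposition 2.8]{JTZ23}.
\end{definition}

For $n=n(G)\geq1$ and compact sets $X,Y\subset G$ of positive measure, Jing--Tran--Zhang \cite{JTZ23} formulated the Brunn--Minkowski inequality on $G$ as
\begin{equation}
\left(\frac{\nu(X)}{\nu(XY)}\right)^{1/n}+\left(\frac{\mu(Y)}{\mu(XY)}\right)^{1/n}\leq1
\label{eq:JTZ}
\end{equation}
(see Section~\ref{subsec:JTZ} for its history).
The set $XY$ is measured here in two ways, one for each factor.
Our starting point is that \eqref{eq:JTZ} has the shape of Fact~\ref{fact:Satomi} at $p=1/n$.
The outputs are multiples of $\Delta^{-1}\chi_{XY}$ and $\chi_{XY}$, where $\chi_E$ is the indicator function of $E$, and on a nonunimodular group they are in general not proportional.
This suggests that both statements are cases of a single inequality.

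For an admissible family of Borel functions on $(G,\mu)$ and $x\in S$, define
\begin{equation}
\rho_i(x)\coloneqq\Delta(x_{i+1}\cdots x_m)\frac{g_i(x_1\cdots x_m)}{f_i(x_i)},\qquad
K\coloneqq\einf_{x\in S}M_p^\lambda(\rho_1(x),\dots,\rho_m(x)).
\label{eq:rho}
\end{equation}
The coefficient $\Delta(x_{i+1}\cdots x_m)$, which is $1$ for $i=m$, is the Jacobian of $x_i\mapsto x_1\cdots x_m$.
Our main theorem is the following.

\begin{theorem}
\label{thm:main}
Let $G$ be a second countable locally compact group with $n=n(G)\geq1$.
For every admissible family on $G$, every weight $\lambda$, and $-\infty\leq p\leq1/n$,
\begin{equation}
K\leq M_{Q_n(p)}^\lambda(\lambda_1^nr_1,\dots,\lambda_m^nr_m).
\label{eq:main}
\end{equation}
\end{theorem}

The bound cannot be improved on any of these groups.
For fixed $r_1,\dots,r_m>0$, the right-hand side is exactly the supremum of $K$ (Proposition~\ref{prop:optimal}).

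Our second theorem answers the first question above.
When the coefficients are constant, the high-power range needs nothing beyond an inequality for sets.

\begin{theorem}
\label{thm:lift}
Let $(E,\mu)$ be a $\sigma$-finite measure space, and let a subset $Z(x)\subset E$ be given for each $x\in E^m$.
For real numbers $k\geq1$ and $\tau_1,\dots,\tau_m>0$, the following are equivalent.
\begin{enumerate}
\item\label{item:sets}
If $A_1,\dots,A_m\subset E$ have finite positive measure and a measurable set $C$ contains $Z(x)$ for almost every $x\in A_1\times\dots\times A_m$, then
$\mu(C)^{1/k}\geq\sum_i\tau_i\mu(A_i)^{1/k}$.
\item\label{item:functions}
If an admissible family satisfies
\begin{equation}
\sum_{i=1}^m\tau_i\left(\frac{g_i(z)}{f_i(x_i)}\right)^{1/k}\geq1
\label{eq:lift hypothesis}
\end{equation}
for almost every $x\in S$ and all $z\in Z(x)$, then $\max_ir_i\geq1$.
\end{enumerate}
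The equivalence also holds with ``every'' in place of ``almost every'' in both statements.
\end{theorem}

Statement~\ref{item:functions} is the case $p=1/k$, from which H\"older's inequality gives all smaller powers (see the proof of Lemma~\ref{lem:reduction}).
For variable coefficients, such as those in \eqref{eq:rho}, there is no such principle.
The inequality with one output can then hold while the inequality with two outputs fails for every $p>1/(k+1)$ (Example~\ref{ex:variable}).

Theorem~\ref{thm:main} also has consequences for sets.
On a nonunimodular group, $\mu(XY)$ can be arbitrarily close to $\mu(Y)$, however large $\mu(X)$ is \cite{Mac60}.
We show that, nevertheless, on every group in Theorem~\ref{thm:main},
\[
\mu(XY)^{1/n}\geq\mu(X)^{1/n}+\mu(Y)^{1/n}\qquad\text{if }Y=Y^{-1},
\]
for compact sets of positive measure (Corollary~\ref{cor:one measure}).
It follows that the Euclidean isoperimetric inequality holds on every contractible homogeneous Riemannian manifold, with no assumption on the curvature (Corollary~\ref{cor:iso}).

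The proof of Theorem~\ref{thm:main} has three stages.
First, we treat two functions at the power $1/(n+1)$.
There the conclusion is linear in the outputs, so it can be carried along a chain of closed subgroups by averaging.
Second, Theorem~\ref{thm:lift} gives all $m$ and all $p\leq1/n$ on unimodular groups.
Third, we slice a general group along the kernel of $\Delta$, on whose cosets the coefficients in \eqref{eq:rho} are constant.

Section~\ref{sec:prelim} contains preliminaries, and Section~\ref{sec:previous} compares the theorems with earlier work.
The three stages occupy Sections~\ref{sec:two}, \ref{sec:lift}, and \ref{sec:general}.
Section~\ref{sec:optimal} proves optimality, and Section~\ref{sec:applications} gives the applications.

\section{Power means, Haar measures, and preliminaries}
\label{sec:prelim}

In this section, we isolate two normalized cases of \eqref{eq:main} and record formulas for integration over cosets.
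From now on, groups are second countable and locally compact, and functions on them are Borel.

\subsection{Two normalized statements}

We use the following form of H\"older's inequality.

\begin{fact}[{\cite[Lemma 2.7]{Sat26}}]
\label{fact:Holder}
For $k>0$, $-\infty\leq p\leq1/k$, and $a,b\in\R_{\geq0}^m$,
\[
M_p^\lambda(a_1b_1,\dots,a_mb_m)\leq M_{1/k}^\lambda(a)M_{Q_k(p)}^\lambda(b).
\]
\end{fact}

The next two statements correspond to the upper ends of the high-power and low-power ranges.
Each is understood for all admissible families on $G$.

\medskip
\noindent
Statement $\mathsf H_m(G,k)$, for $k\geq1$: if $\sum_i\rho_i^{1/k}\geq1$ a.e.\ on $S$, then $\max_ir_i\geq1$.

\smallskip
\noindent
Statement $\mathsf L_m(G,k)$, for $k\geq0$: if $\sum_i\rho_i^{1/(k+1)}\geq1$ a.e.\ on $S$, then $\sum_ir_i\geq1$.

\medskip
\noindent
Multiplying $f_i$ and $g_i$ by the same positive constant changes neither $\rho_i$ nor $r_i$.

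\begin{lemma}
\label{lem:reduction}
\leavevmode
\begin{enumerate}
\item\label{item:H implies}
$\mathsf H_m(G,k)$ implies $\mathsf L_m(G,k)$.
It also implies \eqref{eq:main} with $k$ in place of $n$, for all $\lambda$ and $-\infty\leq p\leq1/k$.
\item\label{item:zero}
$\mathsf L_m(G,0)$ holds for every $G$.
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{item:H implies}
Choose $s_i>r_i$.
By $\mathsf H_m(G,k)$ for the outputs $g_i/s_i$, we have $\sum_i(\rho_i/s_i)^{1/k}<1$ on a subset of $S$ of positive measure.
On that subset, H\"older's inequality gives
\[
\sum_i\rho_i^{1/(k+1)}\leq\Bigl(\sum_i(\rho_i/s_i)^{1/k}\Bigr)^{k/(k+1)}\Bigl(\sum_is_i\Bigr)^{1/(k+1)}\leq\Bigl(\sum_is_i\Bigr)^{1/(k+1)}.
\]
On the same subset, Fact~\ref{fact:Holder} with $b_i=\lambda_i^ks_i$ and $a_i=\rho_i/b_i$ gives
\[
M_p^\lambda(\rho_1,\dots,\rho_m)\leq\Bigl(\sum_i(\rho_i/s_i)^{1/k}\Bigr)^kM_{Q_k(p)}^\lambda(b)\leq M_{Q_k(p)}^\lambda(b).
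\]
Both assertions follow on letting $s_i\downarrow r_i$.

\ref{item:zero}
Normalize $\|f_i\|_1=1$, and integrate $\sum_i\rho_i\geq1$ against $\prod_jf_j(x_j)\,d\mu(x_j)$.
In the $i$th term, integrate first in $x_i$.
Since $\int\Delta(v)g_i(uxv)\,d\mu(x)=\|g_i\|_1$ for all $u,v\in G$, that term contributes at most $r_i$.
\end{proof}

For $m=2$, we may rename $\Delta f_1$ and $\Delta g_1$ as $f_1$ and $g_1$.
This gives the equivalent \emph{two-measure form}
\begin{equation}
\rho_1(x,y)=\frac{g_1(xy)}{f_1(x)},\quad
\rho_2(x,y)=\frac{g_2(xy)}{f_2(y)},\quad
r_1=\frac{\int g_1\,d\nu}{\int f_1\,d\nu},\quad
r_2=\frac{\int g_2\,d\mu}{\int f_2\,d\mu}.
\label{eq:two measure}
\end{equation}

\subsection{Integration over cosets}
\label{subsec:cosets}

Let $H$ be a closed subgroup of $G$, with Haar measures $\mu_H$ and $\nu_H=\Delta_H^{-1}\mu_H$.
Put $\Omega=G/H$, and fix a Borel section $\sigma\colon\Omega\to G$ \cite[Lemma 1.1]{Mac52}.
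By \cite[Proposition 2.56 and Theorem 2.58]{Fol16}, there are a continuous function $\varrho>0$ on $G$ and a Radon measure $\omega_0$ on $\Omega$ such that
\[
\varrho(xh)=\varrho(x)\frac{\Delta_H(h)}{\Delta(h)},\qquad
\int_G\psi\varrho\,d\mu=\int_\Omega\int_H\psi(\sigma(b)h)\,d\mu_H(h)\,d\omega_0(b).
\]
Take $\psi=\varphi/(\Delta\varrho)$ with $\varphi\geq0$, and put $d\omega(b)=d\omega_0(b)/(\Delta\varrho)(\sigma(b))$.
This gives the first of the formulas
\begin{equation}
\begin{aligned}
\int_G\varphi\,d\nu&=\int_\Omega\int_H\varphi(\sigma(b)h)\,d\nu_H(h)\,d\omega(b),\\
\int_G\varphi\,d\mu&=\int_\Omega\int_H\varphi(h\sigma(a)^{-1})\,d\mu_H(h)\,d\omega(a).
\end{aligned}
\label{eq:cosets}
\end{equation}
The second follows because inversion exchanges $\mu$ with $\nu$, and $\mu_H$ with $\nu_H$.

The set $\sigma(b)H\sigma(a)^{-1}$ consists of the elements $z\in G$ with $za=b$.
We write
\[
\varphi^{\mathrm R}(a,b)\coloneqq\int_H\varphi(\sigma(b)h\sigma(a)^{-1})\,d\nu_H(h),\qquad
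\varphi^{\mathrm L}(a,b)\coloneqq\int_H\varphi(\sigma(b)h\sigma(a)^{-1})\,d\mu_H(h).
\]
By \eqref{eq:cosets} and the invariance of $\nu$ and $\mu$, every Borel function $\kappa\geq0$ on $\Omega^2$ satisfies
\begin{equation}
\begin{aligned}
\int_\Omega\kappa(a,b)\varphi^{\mathrm R}(a,b)\,d\omega(b)&=\int_G\kappa(a,za)\varphi(z)\,d\nu(z)&&(a\in\Omega),\\
\int_\Omega\kappa(a,b)\varphi^{\mathrm L}(a,b)\,d\omega(a)&=\int_G\kappa(z^{-1}b,b)\varphi(z)\,d\mu(z)&&(b\in\Omega).
\end{aligned}
\label{eq:kernel}
\end{equation}

\section{Comparison with previous results}
\label{sec:previous}

In this section, we describe the known cases of the two theorems, and explain why variable coefficients need a separate argument.

\subsection{Functional inequalities}

For $G=\R^d$, Theorem~\ref{thm:main} is Fact~\ref{fact:Satomi}.
At $p=0$, inequalities with several outputs on $\R^d$ go back to Cordero-Erausquin--Maurey \cite{CEM17}.
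With a single output on simply connected nilpotent Lie groups, a Pr\'ekopa--Leindler inequality appears in \cite[Theorem 4.1]{Poz19}, and a Borell--Brascamp--Lieb inequality was proved by Malliaris--Melbourne--Roberto--Roysdon \cite[Theorem 1.4]{MMRR25}.

The closest predecessor of Theorem~\ref{thm:lift} is \cite[Theorem 2.4]{MMRR25}, which passes from sets to functions in general measure spaces when there is one output.
Followed by Satomi's reduction, it reaches the powers $p\leq1/(k+1)$.
Theorem~\ref{thm:lift} supplies the remaining range.
For example, let $E$ be a complete Riemannian $k$-manifold of nonnegative Ricci curvature, $m=2$, and $\tau=\lambda$.
Let $Z(x)$ consist of the points that divide a minimal geodesic from $x_1$ to $x_2$ in the ratio $\lambda_2:\lambda_1$.
Statement~\ref{item:sets}, with ``every'', holds by \cite{CMS01}.
Hence the inequality with two outputs and a pointwise hypothesis holds on $E$ up to $p=1/k$.

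\subsection{The nonabelian Brunn--Minkowski inequality}
\label{subsec:JTZ}

Denote the left-hand side of \eqref{eq:JTZ} by $c^{1/n}$.
In the two-measure form, the functions
\[
f_1=\frac{\chi_X}{\nu(X)},\qquad f_2=\frac{\chi_Y}{\mu(Y)},\qquad
g_1=\frac{\chi_{XY}}{c\,\nu(XY)},\qquad g_2=\frac{\chi_{XY}}{c\,\mu(XY)}
\]
satisfy $\rho_1^{1/n}+\rho_2^{1/n}=1$ and $r_1=r_2=1/c$.
Thus \eqref{eq:JTZ} is a special case of $\mathsf H_2(G,n)$.

McCrudden \cite{McC69} proved \eqref{eq:JTZ} for unimodular solvable Lie groups.
Jing--Tran--Zhang \cite[Theorem 1.2]{JTZ23} proved it whenever the semisimple quotient of $L$ has finite center.
They conjectured it in general and reduced it to simply connected simple Lie groups \cite[Conjecture 1.4 and Theorem 1.5]{JTZ23}.
Recently, Wu--Yang \cite{WY26} obtained the sharp Young and reverse Young inequalities on connected semisimple Lie groups with arbitrary center.
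The Brunn--Minkowski inequality is a limiting case of the reverse Young inequality, so we make no claim of novelty for \eqref{eq:JTZ} itself.
We do not use these results: Section~\ref{sec:two} gives a short direct proof of the functional, almost everywhere statement that we need.
Our contribution is the inequality with arbitrary outputs in the whole range $p\leq1/n$, together with Theorem~\ref{thm:lift} and the nonunimodular cases of Section~\ref{sec:applications}.

\subsection{Variable coefficients}

Once the coefficients vary, Satomi's threshold $1/(k+1)$ is a real obstruction.

\begin{example}
\label{ex:variable}
Let each of two inputs live on a one-point probability space, so that $f_1$ and $f_2$ are positive numbers.
Let the outputs live on $\{1,2\}$ with the uniform probability measure, and put
\[
\rho_i(z)=\chi_{\{i\}}(z)\frac{g_i(z)}{f_i}\qquad(z=1,2).
\]
Fix $k\geq1$.
If $g_1=g_2=g$ and $\rho_1^{1/k}+\rho_2^{1/k}\geq1$ at both points, then $g(i)\geq f_i$ for $i=1,2$, so $\max_ir_i\geq1$.
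The inequality with one output therefore holds at the top power.
Now take $f_i=1$, $g_i=\chi_{\{i\}}$, and $\lambda=(1/2,1/2)$.
For $0<p\leq1/k$, the two sides of \eqref{eq:main}, with $k$ in place of $n$, are $2^{-1/p}$ and $2^{-k-1}$.
The inequality fails for every $p>1/(k+1)$.
\end{example}

Thus the nonunimodular case of Theorem~\ref{thm:main} cannot be deduced from the single-output inequality by an argument valid for all coefficients.
Section~\ref{sec:general} uses the fact that the coefficients come from a homomorphism into an ordered group.

\section{Two functions at the power $1/(n+1)$}
\label{sec:two}

In this section, we prove $\mathsf L_2(G,n(G))$ for every $G$.
Section~\ref{subsec:subgroup} shows how the statement passes from a closed subgroup to the whole group, and Section~\ref{subsec:chain} constructs a suitable chain of subgroups.

\subsection{Passing from a closed subgroup to the group}
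\label{subsec:subgroup}

We call an inclusion $H\subset G$ of a closed subgroup a \emph{line step} if $G/H$ is homeomorphic to $\R$ and $G$ acts on it by increasing maps.
The second condition is automatic if $G$ is connected.

Part~\ref{item:subgroup} of the next lemma is a functional version of the averaging in \cite[Section 6]{JTZ23}; the analogous statement for Young's inequality is \cite[Theorem 1.2]{Sat23}.
Part~\ref{item:line} uses the matching of quantiles that goes back to Henstock--Macbeath \cite{HM53}.

\begin{lemma}
\label{lem:step}
Let $H$ be a closed subgroup of $G$, let $k\geq0$, and assume $\mathsf L_2(H,k)$.
\begin{enumerate}
\item\label{item:subgroup} $\mathsf L_2(G,k)$ holds.
\item\label{item:line} If $H\subset G$ is a line step, then $\mathsf L_2(G,k+1)$ holds.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the form \eqref{eq:two measure} and the notation of Section~\ref{subsec:cosets}.
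Normalize $\int f_1\,d\nu=\int f_2\,d\mu=1$.
By \eqref{eq:cosets},
\[
F_1(b)\coloneqq\int_Hf_1(\sigma(b)h)\,d\nu_H(h),\qquad
F_2(a)\coloneqq\int_Hf_2(h\sigma(a)^{-1})\,d\mu_H(h)
\]
are probability densities for $\omega$.
Suppose that nonnegative functions $u\in L^1(\nu)$ and $v\in L^1(\mu)$ satisfy
\begin{equation}
\left(\frac{u(xy)}{f_1(x)}\right)^{1/(k+1)}+\left(\frac{v(xy)}{f_2(y)}\right)^{1/(k+1)}\geq1\qquad\text{a.e.\ on }S.
\label{eq:uv}
\end{equation}
Write $x=\sigma(b)h$ and $y=h'\sigma(a)^{-1}$, so that $xy=\sigma(b)hh'\sigma(a)^{-1}$.
By \eqref{eq:cosets}, \eqref{eq:kernel}, and Fubini's theorem, for almost every $(a,b)$ the four resulting functions on $H$ are integrable and satisfy the same inequality almost everywhere.
Hence $\mathsf L_2(H,k)$ gives
\begin{equation}
F_2(a)u^{\mathrm R}(a,b)+F_1(b)v^{\mathrm L}(a,b)\geq F_1(b)F_2(a)\qquad\text{for a.e.\ }(a,b),
\label{eq:slice}
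\end{equation}
this being trivial where $F_1(b)F_2(a)=0$.

\ref{item:subgroup}
Take $u=g_1$ and $v=g_2$, and integrate \eqref{eq:slice} over $\Omega^2$.
By \eqref{eq:kernel} with $\kappa=1$, the result is $r_1+r_2\geq1$.

\ref{item:line}
Assume $\rho_1^{1/(k+2)}+\rho_2^{1/(k+2)}\geq1$ a.e.\ on $S$.
Put $v=g_1/\Delta+g_2$ and $u=\Delta v$.
Then $u\,d\nu=v\,d\mu$ has total mass $r_1+r_2$.
We have $g_1=\vartheta u$ and $g_2=(1-\vartheta)v$ for some $\vartheta\colon G\to[0,1]$.
H\"older's inequality gives
\[
\rho_1^{1/(k+2)}+\rho_2^{1/(k+2)}
\leq\left[\left(\frac{u(xy)}{f_1(x)}\right)^{1/(k+1)}+\left(\frac{v(xy)}{f_2(y)}\right)^{1/(k+1)}\right]^{(k+1)/(k+2)},
\]
so \eqref{eq:uv} and \eqref{eq:slice} hold.

Identify $\Omega$ with $\R$.
The measure $\omega$ has no atoms, since otherwise $H$ would have positive Haar measure and would be open.
The probability measures $\pi_i=F_i\omega$ therefore have continuous distribution functions $\Phi_i$.
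For $0<\varepsilon<1$, let
\[
\kappa(a,b)\coloneqq\frac1{2\varepsilon}\chi_{(1-\varepsilon,1+\varepsilon)}\bigl(\Phi_2(a)+\Phi_1(b)\bigr).
\]
As $\Phi_i$ maps $\pi_i$ to Lebesgue measure on $[0,1]$, we have $\iint\kappa(a,b)\,d\pi_2(a)\,d\pi_1(b)=1-\varepsilon/2$.
Multiply \eqref{eq:slice} by $\kappa$ and integrate.
By \eqref{eq:kernel},
\[
1-\frac\varepsilon2\leq\int_G\left[\int\kappa(a,za)\,d\pi_2(a)+\int\kappa(z^{-1}b,b)\,d\pi_1(b)\right]v(z)\,d\mu(z).
\]
The bracket is the integral of $a\mapsto\kappa(a,za)$ against $\pi_2+(z^{-1})_*\pi_1$.
Since $z$ is increasing, this measure has the continuous distribution function $a\mapsto\Phi_2(a)+\Phi_1(za)$, which maps it to Lebesgue measure on $[0,2]$.
So the bracket equals $1$ for every $z$.
Letting $\varepsilon\to0$ gives $r_1+r_2\geq1$.
\end{proof}

\subsection{Chains of closed subgroups}
\label{subsec:chain}

The following lemma handles simple Lie groups with infinite center.

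\begin{lemma}
\label{lem:Lie}
Let $\fg=\fk\oplus\fa\oplus\fn$ be an Iwasawa decomposition of a real semisimple Lie algebra, and let $\eta$ be a nonzero linear form on $\fk$ that vanishes on $[\fk,\fk]$.
Then there is $T\in\fk$ such that $\eta(T)\neq0$ and $\R T+\fa+\fn$ is a subalgebra.
\end{lemma}

\begin{proof}
Let $\theta$ be the Cartan involution and $\fg_\gamma$ the weight spaces of $\fa$, so that $\fg_0=\fm\oplus\fa$ with $\fm\subset\fk$.
If $\eta$ does not vanish on $\fm$, we can take $T\in\fm$, since $\fm$ normalizes $\fa+\fn$.

Suppose that $\eta$ vanishes on $\fm$.
Then $\ell(X)\coloneqq\eta(X+\theta X)$ is a nonzero $\theta$-invariant linear form on $\fg$ that vanishes on $\fg_0$.
Expanding $\eta([X+\theta X,Y+\theta Y])=0$ gives
\begin{equation}
\ell([X,Y])=-\ell([X,\theta Y])\qquad(X,Y\in\fg).
\label{eq:ell}
\end{equation}
For a restricted root $\beta$ and $0\neq X\in\fg_\beta$, the elements $X$, $\theta X$, and $[X,\theta X]\in\fa$ span a copy of $\mathfrak{sl}_2(\R)$ \cite[Proposition 6.52]{Kna02}.
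In a finite-dimensional representation of $\mathfrak{sl}_2(\R)$, the raising operator maps onto each weight space of positive weight.
Applying this to $\bigoplus_j\fg_{\gamma+j\beta}$, we get
\begin{equation}
\fg_\gamma=[X,\fg_{\gamma-\beta}]\qquad\text{if }\langle\gamma,\beta\rangle>0.
\label{eq:onto}
\end{equation}

Let $\alpha$ be a positive root of least height such that $\ell$ does not vanish on $\fg_\alpha$.
Choose a simple root $\beta$ with $\langle\alpha,\beta\rangle>0$, and suppose that $\alpha\neq\beta$.
By \eqref{eq:onto}, $\alpha-\beta$ is a root, so $\alpha$ has height at least $2$.
Hence $\alpha-2\beta$ is zero, or a positive root of smaller height, or not a root.
In each case $\ell$ vanishes on $\fg_{2\beta-\alpha}$.
By \eqref{eq:ell}, it then vanishes on $[\fg_\beta,\fg_{\alpha-\beta}]=\fg_\alpha$, a contradiction.
So $\alpha$ is simple.

If $\ell(X)=0$ for some nonzero $X\in\fg_\alpha$, then $\fg_\alpha=[X,\fm]+\R X$ by \eqref{eq:onto}, and $\ell$ vanishes on this space by \eqref{eq:ell}.
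This is again impossible, so $\fg_\alpha=\R X$ with $\ell(X)\neq0$.
Put $T=X+\theta X$.
Then $\R T+\fa+\fn=\R\theta X+\fa+\fn$.
This is a subalgebra, because $[\theta X,\fa]\subset\R\theta X$, $[\theta X,X]\in\fa$, and $[\theta X,\fg_\gamma]\subset\fn$ for every positive root $\gamma\neq\alpha$.
\end{proof}

\begin{lemma}
\label{lem:chain}
Every group $G$ has a finite chain of closed subgroups from $\{e\}$ to $G$ that contains at least $n(G)$ line steps.
\end{lemma}

\begin{proof}
A chain in a quotient by a closed normal subgroup $R$ lifts to a chain starting at $R$ with the same coset spaces.
By Definition~\ref{def:ndim}, we may thus assume that $G$ is a connected Lie group.
We use induction on $\dim G$.

Suppose that $G$ has a closed connected normal subgroup $R$ with $0<\dim R<\dim G$.
A maximal compact subgroup of $G$ meets $R$ in a maximal compact subgroup and projects onto one of $G/R$ \cite[Theorem 14.3.13]{HN12}.
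Hence $n(G)=n(R)+n(G/R)$, and we concatenate the chains for $R$ and $G/R$.

Suppose that there is no such $R$.
Then $G$ is solvable or semisimple.
If it is solvable, the closure of its commutator subgroup is trivial, so $G$ is abelian of dimension at most $1$ and the assertion is clear.
If it is semisimple, its Lie algebra is simple; otherwise the identity component of the centralizer of a simple ideal would be such an $R$.
We may assume that $G$ is noncompact.

Let $G=\mathbf{KAN}$ be an Iwasawa decomposition, so that multiplication $\mathbf K\times\mathbf A\times\mathbf N\to G$ is a diffeomorphism \cite[Theorem 6.46]{Kna02}.
The closed subgroup $\mathbf{AN}$ has no nontrivial compact subgroup, so by induction it has a chain with at least $\dim\mathbf{AN}$ line steps.
The Lie algebra $\fk$ is compact, and its center has dimension at most $1$ because $\fg$ is simple.
Therefore $\mathbf K$ is either compact or the direct product of a compact group and $\R$.
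In the first case $n(G)\leq\dim\mathbf{AN}$, and we are done.

In the second case $n(G)\leq\dim\mathbf{AN}+1$.
Apply Lemma~\ref{lem:Lie} to the differential $\eta$ of the projection $\mathbf K\to\R$.
Since $\eta(T)\neq0$, the map $t\mapsto\exp(tT)$ is a closed embedding into $\mathbf K$.
So $P=\exp(\R T)\mathbf{AN}$ is a closed submanifold of $G$, diffeomorphic to $\R\times\mathbf{AN}$.
It is open and closed in the connected Lie subgroup with Lie algebra $\R T+\fa+\fn$, and hence equals that subgroup.
Thus $\mathbf{AN}\subset P$ is one more line step.
\end{proof}

\begin{proposition}
\label{prop:two}
$\mathsf L_2(G,n(G))$ holds for every group $G$.
\end{proposition}

\begin{proof}
Start from $\mathsf L_2(\{e\},0)$ and move up the chain of Lemma~\ref{lem:chain}.
Use Lemma~\ref{lem:step}~\ref{item:line} at $n(G)$ of the line steps and Lemma~\ref{lem:step}~\ref{item:subgroup} at all other steps.
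\end{proof}

\section{From sets to several output functions}
\label{sec:lift}

In this section, we prove Theorem~\ref{thm:lift} and deduce the unimodular case of Theorem~\ref{thm:main}.

\subsection{A linear inequality in measure spaces}

For an integrable function $f\geq0$ on $E$, let $f^*(t)\coloneqq\sup\{a>0\mid\mu(\{f\geq a\})\geq t\}$ be its decreasing rearrangement, where $\sup\emptyset=0$.
Put
\[
R_f(s)\coloneqq s^{k-1}f^*(s^k)\quad(s>0),\qquad[f]\coloneqq\sup_{s>0}R_f(s).
\]
Thus $[f]$ is the weak $L^{k/(k-1)}$ quasi-norm of $f$.
Since $\int_0^\infty f^*=\|f\|_1$ and $f^*(t)\leq\min\{\|f\|_\infty,\|f\|_1/t\}$, we have
\begin{equation}
\int_0^\infty R_f(s)\,ds=\frac{\|f\|_1}{k},\qquad[f]\leq\|f\|_1^{1-1/k}\|f\|_\infty^{1/k}.
\label{eq:R}
\end{equation}

We prove a statement stronger than Theorem~\ref{thm:lift}~\ref{item:functions}: an inequality that is linear in the outputs, with coefficients that depend only on the inputs.
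Its last step is the classical one-dimensional argument with equalized suprema \cite{HM53,BL76}.
For one output on $\R^d$, linear refinements under other normalizations appear in \cite{DU80,BCFGG20}.

\begin{proposition}
\label{prop:linear}
In the setting of Theorem~\ref{thm:lift}, assume \ref{item:sets}.
If an admissible family satisfies \eqref{eq:lift hypothesis} and $[f_i]<\infty$ for all $i$, then
\begin{equation}
\sum_{i=1}^m\tau_i\frac{\|g_i\|_1}{[f_i]}\geq\sum_{i=1}^m\tau_i\frac{\|f_i\|_1}{[f_i]}.
\label{eq:linear}
\end{equation}
\end{proposition}

\begin{proof}
Dividing $f_i$ and $g_i$ by $[f_i]>0$, we may assume $[f_i]=1$.
Put $h=\sum_i\tau_ig_i$.
Fix $0<t<1$.
The sets $I_i=\{R_{f_i}>t\}$ are nonempty.
Take any $s_i\in I_i$, and put
\[
s=\sum_i\tau_is_i,\qquad A_i=\{f_i\geq ts_i^{1-k}\},\qquad C=\{h\geq ts^{1-k}\}.
\]
Since $f_i^*(s_i^k)>ts_i^{1-k}$, we have $s_i^k\leq\mu(A_i)<\infty$.
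For almost every $x\in A_1\times\dots\times A_m$ and all $z\in Z(x)$, the hypothesis and H\"older's inequality give
\[
1\leq\sum_i\tau_i\left(\frac{g_i(z)}{t}\right)^{1/k}s_i^{1-1/k}
\leq\left(\frac{h(z)}{t}\right)^{1/k}s^{1-1/k}.
\]
In other words, $Z(x)\subset C$.
By \ref{item:sets}, $\mu(C)\geq s^k$, so $R_h(s)\geq t$.
We have shown that
\[
\tau_1I_1+\dots+\tau_mI_m\subset\{R_h\geq t\}.
\]
The one-dimensional Brunn--Minkowski inequality now gives $|\{R_h\geq t\}|\geq\sum_i\tau_i|\{R_{f_i}>t\}|$, where $|\cdot|$ is Lebesgue measure.
Integrate over $0<t<1$.
Since $R_{f_i}\leq1$, formula \eqref{eq:R} yields $\|h\|_1\geq\sum_i\tau_i\|f_i\|_1$, which is \eqref{eq:linear}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lift}]
Assume \ref{item:sets}.
Replacing each $f_i$ by $\min\{f_i,j\}$ preserves $S$ and \eqref{eq:lift hypothesis}, and makes $[f_i]$ finite by \eqref{eq:R}.
Hence \eqref{eq:linear} gives $\max_i\|g_i\|_1/\|\min\{f_i,j\}\|_1\geq1$.
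Letting $j\to\infty$ proves \ref{item:functions}.

Conversely, assume \ref{item:functions}, and let $A_i$ and $C$ be as in \ref{item:sets}, with $\mu(C)<\infty$.
Put $c=(\sum_i\tau_i\mu(A_i)^{1/k})^k$.
The functions $f_i=\chi_{A_i}/\mu(A_i)$ and $g_i=\chi_C/c$ satisfy \eqref{eq:lift hypothesis}, so $\mu(C)\geq c$.

These arguments and the proof of Proposition~\ref{prop:linear} are unchanged if ``almost every'' is replaced by ``every''.
\end{proof}

\subsection{Proof of the main theorem for unimodular groups}

\begin{proposition}
\label{prop:unimodular}
If $G$ is unimodular and $n=n(G)\geq1$, then $\mathsf H_m(G,n)$ holds for all $m$.
\end{proposition}

\begin{proof}
It suffices to verify Theorem~\ref{thm:lift}~\ref{item:sets} for $Z(x)=\{x_1\cdots x_m\}$, $k=n$, and $\tau_i=1$.
We may assume $\mu(C)<\infty$.

Let $m=2$, and put $c=\mu(A_1)^{1/n}+\mu(A_2)^{1/n}$ and $s_i=\mu(A_i)^{1/n}/c$.
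Proposition~\ref{prop:two} applies to $f_i=\chi_{A_i}$ and $g_i=s_i^{n+1}\chi_C$.
It gives
\[
1\leq\mu(C)\sum_{i=1}^2\frac{s_i^{n+1}}{\mu(A_i)}=\frac{\mu(C)}{c^n}.
\]

For $m>2$, let $B=\{\chi_{A_1}*\chi_{A_2}>0\}$.
Multiplication maps the product measure on $A_1\times A_2$ to $(\chi_{A_1}*\chi_{A_2})\mu$, which has the same null sets as the restriction of $\mu$ to $B$.
In particular, $x_1x_2\in B$ almost everywhere on $A_1\times A_2$, so $\mu(B)\geq c^n$.
Also, $yx_3\cdots x_m\in C$ for almost every $(y,x_3,\dots,x_m)\in B\times A_3\times\dots\times A_m$.
We conclude by induction on $m$, using a subset of $B$ of finite measure at least $c^n$.
\end{proof}

\section{Proof of the main theorem by slicing along the modular function}
\label{sec:general}

In this section, we remove the assumption of unimodularity.
Let $G_1=\ker\Delta$ and $\Gamma=G/G_1$.
The modular function of a closed normal subgroup is the restriction of $\Delta$, so $G_1$ is unimodular.
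As an abstract group, $\Gamma$ is a subgroup of $\R_{>0}$.
The following dichotomy is also used in \cite[Section 7.1]{JTZ23}.

\begin{lemma}
\label{lem:dichotomy}
Either $\Gamma$ is discrete and $n(G_1)=n(G)$, or $\Gamma\cong\R$ and $n(G_1)=n(G)-1$.
\end{lemma}

\begin{proof}
Take $G'$, $W$, and $L$ as in Definition~\ref{def:ndim}.
Since $\Delta$ is trivial on compact subgroups, it induces a homomorphism $L\to\R_{>0}$.
If this is trivial, then $G'\subset G_1$, which gives the first alternative.
Otherwise it is onto, and $\Gamma\cong\R$ by the open mapping theorem.
The kernel $(G'\cap G_1)/W$ is then connected, has codimension $1$ in $L$, and contains all compact subgroups of $L$.
Hence $n(G_1)=n(G)-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:reduction}, it suffices to prove $\mathsf H_m(G,n)$.
Assume that $\sum_i\rho_i^{1/n}\geq1$ a.e.\ on $S$.

For $\varphi\geq0$ on $G$, write $\bar\varphi(sG_1)=\int_{G_1}\varphi(sy)\,dy$.
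Normalize Haar measure on $\Gamma$ so that $\int_\Gamma\bar\varphi=\int_G\varphi\,d\mu$.
We redefine $\bar f_i$ and $\bar g_i$ as $0$ on the null sets where they are infinite.
Conjugation by $u\in G$ multiplies Haar measure on $G_1$ by a constant and acts trivially on $\Gamma$.
Since $\int_G\varphi(uxu^{-1})\,d\mu(x)=\Delta(u)\int_G\varphi\,d\mu$, it follows that
\begin{equation}
\int_{G_1}\psi(uyu^{-1})\,dy=\Delta(u)\int_{G_1}\psi(y)\,dy\qquad(\psi\geq0).
\label{eq:conjugation}
\end{equation}

Fix $\gamma=(\gamma_1,\dots,\gamma_m)\in\Gamma^m$ and representatives $s_i\in\gamma_i$.
Put $u_i=s_{i+1}\cdots s_m$ for $0\leq i\leq m$, with $u_m=e$.
Parametrize the coset $\gamma_i$ by
\[
x_i=u_{i-1}y_iu_i^{-1}=s_i(u_iy_iu_i^{-1})\qquad(y_i\in G_1).
\]
Then $x_1\cdots x_m=u_0y_1\cdots y_m$ and $\Delta(x_{i+1}\cdots x_m)=\Delta(u_i)$.
Therefore
\[
\rho_i(x)=\frac{\tilde g_i(y_1\cdots y_m)}{\tilde f_i(y_i)},\qquad\text{where}\quad
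\tilde f_i(y)\coloneqq\frac{f_i(u_{i-1}yu_i^{-1})}{\Delta(u_i)},\quad
\tilde g_i(y)\coloneqq g_i(u_0y).
\]
Multiplication $\Gamma^m\to\Gamma$ pulls null sets back to null sets.
So, by \eqref{eq:conjugation} and Fubini's theorem, the following holds for almost every $\gamma\in\bar S\coloneqq\prod_iS(\bar f_i)$.
The functions $\tilde f_i,\tilde g_i$ form an admissible family on $G_1$ with
\[
\|\tilde f_i\|_1=\bar f_i(\gamma_i),\qquad\|\tilde g_i\|_1=\bar g_i(\gamma_1\cdots\gamma_m),
\]
and
\begin{equation}
\sum_{i=1}^m\left(\frac{\tilde g_i(y_1\cdots y_m)}{\tilde f_i(y_i)}\right)^{1/n}\geq1\qquad\text{a.e.\ on }\prod_iS(\tilde f_i).
\label{eq:fiber}
\end{equation}

Suppose first that $\Gamma\cong\R$.
Here we argue as in \cite[Lemma 5.1]{Sat26}.
We have $n(G_1)=n-1$, and $\mathsf L_m(G_1,n-1)$ holds: by Proposition~\ref{prop:unimodular} and Lemma~\ref{lem:reduction}~\ref{item:H implies} if $n\geq2$, and by Lemma~\ref{lem:reduction}~\ref{item:zero} if $n=1$.
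Applied to \eqref{eq:fiber}, it gives
\[
\sum_{i=1}^m\frac{\bar g_i(\gamma_1\cdots\gamma_m)}{\bar f_i(\gamma_i)}\geq1\qquad\text{a.e.\ on }\bar S.
\]
Now $\mathsf H_m(\R,1)$, which is a case of Proposition~\ref{prop:unimodular}, yields $\max_ir_i\geq1$.

Suppose next that $\Gamma$ is discrete, so that $n(G_1)=n$.
Apply $\mathsf H_m(G_1,n)$ to \eqref{eq:fiber}.
For every $\gamma\in\bar S$, we obtain an index $i$ such that
\begin{equation}
\bar g_i(\gamma_1\cdots\gamma_m)\geq\bar f_i(\gamma_i).
\label{eq:discrete}
\end{equation}
Assume that $r_i<1$ for all $i$.
By the layer-cake formula, there are $t_i>0$ for which the finite sets $A_i=\{\bar f_i\geq t_i\}$ and $C_i=\{\bar g_i\geq t_i\}$ satisfy $\#C_i\leq\#A_i-1$.
By \eqref{eq:discrete}, $A_1\cdots A_m\subset C_1\cup\dots\cup C_m$, so
\[
\#(A_1\cdots A_m)\leq\sum_i\#A_i-m.
\]
However, nonempty finite sets $A,B\subset\R_{>0}$ satisfy $\#(AB)\geq\#A+\#B-1$, because $A\cdot\min B$ and $(\max A)\cdot B$ share exactly one element.
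Hence $\#(A_1\cdots A_m)\geq\sum_i\#A_i-m+1$, a contradiction.
Thus $\max_ir_i\geq1$ in this case too.
\end{proof}

\section{Optimality of the main theorem}
\label{sec:optimal}

In this section, we show that \eqref{eq:main} is the best bound in terms of $r_1,\dots,r_m$.
As in \cite[Theorem 1.3]{JTZ23}, the test functions live on thin neighborhoods of a compact subgroup.

\begin{proposition}
\label{prop:optimal}
Let $G$, $\lambda$, and $p$ be as in Theorem~\ref{thm:main}, and fix $r_1,\dots,r_m>0$.
The supremum of $K$ over all admissible families with these ratios equals the right-hand side of \eqref{eq:main}.
\end{proposition}

\begin{proof}
Take $G'$ and $L$ as in Definition~\ref{def:ndim}, and a maximal compact subgroup $U\subset L$.
Give the $n$-dimensional manifold $L/U$ an invariant Riemannian metric, with base point $o$.
The sets $B_t=\{x\in G'\mid\operatorname{dist}(xo,o)\leq t\}$ are compact, and $B_tB_{t'}\subset B_{t+t'}$.
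The orbit map sends Haar measure on $G'$ to a multiple of the Riemannian volume, so $\mu(B_t)/t^n$ has a positive finite limit as $t\to0$.
The sets $B_t$ decrease to a compact subgroup, so $\sup_{B_t}|\Delta-1|\to0$.

For a weight $s=(s_1,\dots,s_m)$, let
\[
f_i=\frac{\chi_{B_{s_it}}}{\mu(B_{s_it})},\qquad g_i=r_i\frac{\chi_{B_t}}{\mu(B_t)}.
\]
As $t\to0$, we have $\rho_i\to r_is_i^n$ uniformly on $S$.
Put $b_i=\lambda_i^nr_i$ and $q=Q_n(p)$.
Then
\begin{equation}
K\longrightarrow M_p^\lambda\bigl((s_i/\lambda_i)^nb_i\bigr)_{i=1}^m.
\label{eq:limit}
\end{equation}
If $p<1/n$, choose $s_i=\lambda_ib_i^q/\Sigma$ with $\Sigma=\sum_j\lambda_jb_j^q$.
The limit is then $\Sigma^{-n}M_p^\lambda(b_i^{1+nq})_{i=1}^m$, which equals $M_q^\lambda(b)$.
Indeed, for finite $p\neq0$ we have $(1+nq)p=q$ and $1/p-n=1/q$, while for $p=0$ and $p=-\infty$ we have $q=0$ and $1+nq=0$, respectively.
If $p=1/n$, the limit in \eqref{eq:limit} is $(\sum_is_ib_i^{1/n})^n$, whose supremum over $s$ is $\max_ib_i=M_\infty^\lambda(b)$.
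\end{proof}

\begin{remark}
The assumption $n\geq1$ cannot be dropped.
For $n=0$, the statement would read $K\leq M_p^\lambda(r_1,\dots,r_m)$ for all $p$.
Split a nontrivial compact group of measure $1$ into sets $E_1,E_2$ of positive measure, and take $m=2$, $f_i=1$, and $g_i=\lambda_i^{-1/p}\chi_{E_i}$ with $1<p<\infty$.
Then $K=1$, whereas $M_p^\lambda(r_1,r_2)=(\mu(E_1)^p+\mu(E_2)^p)^{1/p}<1$.
\end{remark}

\section{Applications to product sets and isoperimetry}
\label{sec:applications}

In this section, we choose a nonconstant input that compensates for the modular function.
This gives a Brunn--Minkowski inequality in which all sets are measured by left Haar measure.

\begin{corollary}
\label{cor:one measure}
Let $G$ and $n$ be as in Theorem~\ref{thm:main}, and let $X,Y\subset G$ be compact sets of positive measure.
Then
\begin{equation}
\mu(XY)^{1/n}\geq\left(\frac1{\mu(Y)}\int_Y\Delta^{1/n}\,d\mu\right)\mu(X)^{1/n}+\mu(Y)^{1/n}.
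\label{eq:one measure}
\end{equation}
If $Y=Y^{-1}$, then $\mu(XY)^{1/n}\geq\mu(X)^{1/n}+\mu(Y)^{1/n}$.
\end{corollary}

\begin{proof}
Write $\delta=\Delta^{1/n}$ and fix $c>\mu(XY)^{1/n}$.
For $y\in Y$, we have
\[
D(y)\coloneqq c-\delta(y)\mu(X)^{1/n}=c-\mu(Xy)^{1/n}\geq c-\mu(XY)^{1/n}>0.
\]
In \eqref{eq:rho}, take $f_1=\chi_X/\mu(X)$, $f_2=D^{-n}\chi_Y$, and $g_1=g_2=c^{-n}\chi_{XY}$.
Then $\rho_1^{1/n}+\rho_2^{1/n}=1$ on $X\times Y$, and $r_1<1$.
By $\mathsf H_2(G,n)$ we must have $r_2\geq1$, so $\int_YD^{-n}\,d\mu\leq c^{-n}\mu(XY)<1$.
By Jensen's inequality, the average of $D$ over $Y$ is at least $\mu(Y)^{1/n}$.
Letting $c\downarrow\mu(XY)^{1/n}$ proves \eqref{eq:one measure}.

If $Y=Y^{-1}$, inversion gives $\int_Y(\delta-1)\,d\mu=\int_Y(\delta^{-1}-1)\delta^{-n}\,d\mu$.
Adding the two expressions, we find
\[
2\int_Y(\delta-1)\,d\mu=\int_Y(\delta-1)(1-\delta^{-n-1})\,d\mu\geq0.
\]
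So the average in \eqref{eq:one measure} is at least $1$.
\end{proof}

\begin{corollary}
\label{cor:iso}
Let $M$ be a contractible homogeneous Riemannian manifold of dimension $n\geq1$, and let $V(t)$ be the volume of a ball of radius $t>0$.
If $A\subset M$ is compact with positive volume and $A_t$ is its closed $t$-neighborhood, then
\begin{equation}
\vol(A_t)^{1/n}\geq\vol(A)^{1/n}+V(t)^{1/n}.
\label{eq:neighborhood}
\end{equation}
In particular, every compact domain $A$ with smooth boundary satisfies
\[
\operatorname{area}(\partial A)\geq nv_n^{1/n}\vol(A)^{1-1/n},
\]
where $v_n$ is the volume of the Euclidean unit ball.
\end{corollary}

\begin{proof}
The identity component $G$ of the isometry group is a Lie group that acts transitively, and the stabilizer $U$ of a point $o$ is compact.
Let $U'\supset U$ be a maximal compact subgroup.
Then $M=G/U$ fibers over the contractible manifold $G/U'$.
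The fiber $U'/U$ is therefore a contractible closed manifold, that is, a point.
Hence $n(G)=n$.

Normalize $\mu$ so that $x\mapsto xo$ sends it to the Riemannian volume.
Put $X=\{x\mid xo\in A\}$ and $Y=\{y\mid\operatorname{dist}(yo,o)\leq t\}$.
These sets are compact, $Y=Y^{-1}$, and $XYo\subset A_t$.
Corollary~\ref{cor:one measure} gives \eqref{eq:neighborhood}.
The last assertion follows on letting $t\to0$, since $V(t)=(v_n+o(1))t^n$ and $\vol(A_t)=\vol(A)+t\operatorname{area}(\partial A)+o(t)$.
\end{proof}

Small balls show that the constant $nv_n^{1/n}$ is optimal on each such manifold.
When the isometry group is unimodular, Corollary~\ref{cor:iso} already follows from \eqref{eq:JTZ}.
In the nonunimodular case, the first term of \eqref{eq:JTZ} measures $X$ by $\nu$, which does not correspond to the Riemannian volume, and Corollary~\ref{cor:one measure} removes this obstacle.
The result covers every left-invariant metric on every simply connected solvable Lie group.
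Many of these metrics have some positive sectional curvatures, and so lie outside the scope of results on the Cartan--Hadamard conjecture such as \cite{CGW26}.

\end{document}
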